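# Linear versus polynomial rules in linear models: a dimension-free expansion of the Bayes rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a normal mean $A\beta$ under squared error loss, where $A$ is a fixed matrix and the coordinates of $\beta$ are a priori i.i.d. The prior has sufficiently many moments and dominates a multiple of Lebesgue measure on an interval. In addition, either its Fisher information is finite or the columns of $A$ have bounded length. We show that the Bayes rule has an expansion to every order in the largest leverage $h$ of the best linear rule, with constants free of both dimensions of $A$. For each $m$, an explicit polynomial rule, of degree bounded in terms of $m$, has excess Bayes risk at most $Ch^{m/2}$ times the linear risk. The number of moments needed depends only on $m$. For closed families of normal scale mixtures with uniformly bounded moments, and designs of bounded norm with $h\to0$, we obtain the leading term of the gap between the linear and unrestricted Γ-minimax risks. A cubic rule closes this gap to leading order. For priors with finite entropy, the expansion also gives an entropic central limit theorem, with exact constants, for projections of any dimension.

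**Key Words:** Γ-minimax, scale mixture of normals, ridge regression, leverage, Brown's identity, Edgeworth expansion.

**AMS 2020 subject classification:** 62C20, 62C10, 60F05.

## 1 Introduction

A linear rule needs little prior information, since two moments of the prior determine its Bayes risk. The Bayes rule uses the whole prior, and in high dimension it can seldom be evaluated. A statistician with partial prior information would like to know how much the linear rule loses, which features of the prior account for the loss, and whether another simple rule recovers it.

Vidakovic and DasGupta (1991) took up the first question for normal scale mixtures in which all coordinates share one random scale. With identity covariance matrices, their bound on the ratio of risks is free of the dimension. Their prior becomes normal once a single number is known. Here each coefficient has its own scale, or more generally the coefficients are i.i.d., and an arbitrary matrix mixes them.

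The model is

$$X=A\beta+Z,\qquad Z\sim\mathcal{MVN}_n(0,I),\qquad \beta_1,\dots,\beta_p\ \text{i.i.d.}\sim\pi, \tag{1}$$

with $Z$ independent of $\beta$. The design $A$ is a known $n\times p$ matrix with nonzero columns $a_i$, and the loss is $|\delta(X)-A\beta|^2$. Write $r(\pi,\delta)$ for the Bayes risk of $\delta$, and $r(\pi)$ for its minimum. For a class Γ of priors, let $r_\Gamma=\inf_\delta\sup_\Gamma r(\pi,\delta)$, let $r_L$ be the same infimum over linear rules, and let $\rho=r_L/r_\Gamma$.

Unless stated otherwise, we assume that

$$E\beta_1=0,\qquad E\beta_1^2=1,\qquad \pi(dt)\ge c_0\,dt\ \text{ on an open interval } I_0, \tag{2}$$

for some $c_0>0$. Every normal scale mixture of unit variance satisfies (2). The cumulants of $\pi$ are denoted by $\kappa_k$. Put

$$b=A^T(I+AA^T)^{-1}X,\qquad R=A^T(I+AA^T)^{-1}A,\qquad S=R-R^2 .$$

Thus $b$ is the ridge estimate of $\beta$, and $S$ is its sampling covariance. The best linear rule is $Ab$, with risk $\operatorname{tr}R$. We call $h_i=R_{ii}$ the leverages, and set

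$$h=\max_i h_i,\qquad Q=\kappa_3^2\sum_{i,j}R_{ij}^3+\sum_{i,j}R_{ij}^4 .$$

Suppose that $\pi$ has enough moments, and that either its Fisher information is finite or the $|a_i|$ are bounded. Theorem 3.1 gives, for each $m$, a polynomial rule with excess Bayes risk $O(h^{m/2}Q)$. No relation between $n$ and $p$ is imposed, and the prior need not be symmetric or log-concave. Theorem 3.2 identifies the excess risk of the linear rule as

$$\frac{\kappa_3^2}{2}\sum_{i,j}S_{ij}R_{ij}^2+\frac{\kappa_4^2}{6}\sum_{i,j}S_{ij}R_{ij}^3+O(h^{1/4}Q).$$

Theorem 3.3 applies this to Γ-minimax estimation under scale mixtures. The bounds hold for every $h$, but they give exact leading terms only as $h\to0$.

The best known bound on $\rho$ is the constant 1.25 of Donoho, Liu, and MacGibbon (1990) for a bounded normal mean. For model (1), limiting Bayes risks are known for designs with i.i.d. random entries and $n$ proportional to $p$ (Reeves and Pfister (2019), Barbier et al. (2019)). For general matrices there are formal series in the tradition of Plefka (1982). The closest is the cumulant correction of Opper, Paquet, and Winther (2013), in which sums of powers of matrix entries already appear. Fan, Shen, Wang, and Wu (2026) use similar sums, and Hermite statistics, to estimate the prior.

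By Brown's identity, our problem is also a central limit problem for Fisher information. In fixed dimension, rates and expansions were obtained by Artstein, Ball, Barthe, and Naor (2004), Johnson and Barron (2004), and Bobkov, Chistyakov, and Götze (2013, 2014). Eskenazis and Gavalakis (2023) and Deng, Wang, and Xu (2026) give bounds for sums of i.i.d. vectors. Bubeck and Ganguly (2018) give an upper bound for general projections of a product measure, which we compare with ours in Section 5.

The usual Edgeworth method expands the density around a normal density. It does not apply here, because the relative entropy of $X$ from the matching normal law may tend to infinity while $h\to0$. We show instead that the Bayes rule nearly solves a polynomial fixed point equation. Iterating this equation contracts the error in $L^2$, uniformly in the dimension.

## 2 Preliminaries

The Euclidean and Hilbert–Schmidt norms are written $|\cdot|$, the $L^s$ norm is $\|\cdot\|_s$, and $\|A\|$ is the operator norm. For random vectors and a matrix $B\succeq0$, put $\langle F,\tilde F\rangle_B=EF^TB\tilde F$ and $\|F\|_B^2=\langle F,F\rangle_B$. Entrywise products and powers are written $\circ$ and $R^{\circ k}$. By Schur's theorem, entrywise multiplication by a nonnegative definite matrix preserves the order $\preceq$. From $0\preceq S\preceq R\preceq I$ we have

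$$R_{ij}^2\le h_ih_j,\qquad \sum_jR_{ij}^2\le h_i,\qquad \sum_ih_i^4\le Q\le(1+\kappa_3^2)\,h\operatorname{tr}R. \tag{3}$$

All degrees and exponents used below are bounded in terms of the order $m$ of the expansion. The argument therefore uses moments of $\pi$ only up to an even order $M=M(m)\ge6$. Positive constants $C,c$ depend only on $m$, these moments, $c_0$ and $I_0$. They never depend on $n$, $p$ or $A$.

### 2.1 Brown's Identity

Let $U=\beta-A^TZ$ and $q=E(U|X)$. Since $I-R=(I+A^TA)^{-1}$,

$$b=R\beta+(I-R)A^TZ,\qquad \beta-b=(I-R)U,\qquad A^TZ=b-RU. \tag{4}$$

For a function $F$ of $X$ with values in $\mathbb R^p$, define the rule

$$\delta_F=A\big(b+(I-R)F\big).$$

By (4), its loss is $(U-F)^TS(U-F)$, and $\delta_q$ is the Bayes rule. Hence

$$r(\pi,\delta_F)-r(\pi)=\|q-F\|_S^2 . \tag{5}$$

In particular, the linear rule $\delta_0$ has excess risk $\|q\|_S^2$.

Let $W=(I+AA^T)^{-1/2}X$ and $V=(I+AA^T)^{-1/2}A$, with columns $v_i$. Then $V^TV=R$ and $VV^T\preceq I$. The score of $X$ is $-E(Z|X)$, so the score of $W$ is $Vq-W$. This gives a form of the identity of Brown (1971):

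$$\mathcal I(W)-n=\|q\|_R^2, \tag{6}$$

where $\mathcal I$ is the trace of the Fisher information matrix. Below, $\nabla$ is the gradient in $W$, and $\partial_i=v_i\cdot\nabla$ is the derivative along $a_i$ in $X$. Note that $\partial_ib_j=R_{ij}$.

For an independent standard normal $z$, define

$$L(\gamma)=\big\|E(\beta_1-\sqrt\gamma z\mid\sqrt\gamma\beta_1+z)\big\|_2^2,\qquad \Lambda=1+\max_iL(|a_i|^2).$$

Clearly $L(\gamma)\le1+\gamma$. If $\mathcal I(\pi)<\infty$, then $-\sqrt\gamma z$ may be replaced by the score of $\pi$ inside the conditional expectation, which gives $L(\gamma)\le\mathcal I(\pi)-1$. Therefore

$$\Lambda\le\min\{\mathcal I(\pi),\ 2+\max_i|a_i|^2\}. \tag{7}$$

Also, $L$ is nondecreasing. Indeed, if $(B_\gamma)$ is an independent Brownian motion, then $E(\beta_1-B_\gamma\mid t\beta_1+B_t,\ t\le\gamma)$ is a martingale in $\gamma$ with second moment $L(\gamma)$.

Suppose that an event $\mathcal E$ and the variables $(\beta_j)_{j\ne i}$ are jointly independent of $(\beta_i,Z)$. Conditioning first on $X$, $1_{\mathcal E}$ and these variables reduces the model to the scalar one. By Jensen's inequality,

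$$\|E(U_i1_{\mathcal E}|X)\|_2^2\le\Lambda P(\mathcal E). \tag{8}$$

### 2.2 Inequalities for Polynomials

We use the following consequence of the square function inequality (Burkholder (1973)): martingale differences $d_j$ satisfy $\|\sum d_j\|_s^2\le C_s\sum\|d_j\|_s^2$ for $s\ge2$. The first lemma is standard.

**Lemma 2.1** *If $F$ is a polynomial in $W$ of degree at most $d$ and $s\ge2$, then*

$$\|F\|_s\le C\|F\|_2,\qquad c\operatorname{Var}F\le E|\nabla F|^2\le C\operatorname{Var}F,$$

*where the constants may also depend on $d$ and $s$.*

**Proof:** We have $W=O\xi$, where $\xi=(\beta,Z)$ and $OO^T=I$. Thus $F$ is a polynomial in $\xi$, and its gradient in $\xi$ has length $|\nabla F|$. Let $e_{jl}$ be the orthonormal polynomials of $\xi_j$. Then

$$F-EF=\sum_j\sum_{l=1}^de_{jl}(\xi_j)F_{jl}(\xi_1,\dots,\xi_{j-1}),\qquad \deg F_{jl}<d .$$

Burkholder's inequality and induction on $d$ give $\|F-EF\|_s^2\le C\sum\|F_{jl}\|_2^2=C\operatorname{Var}F$.

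For polynomials of degree at most $d$ in one variable $\xi_j$, the variance and the mean square derivative are both positive definite forms modulo constants. They are therefore equivalent. Hence $E|\nabla F|^2$ is comparable to $\sum_jE\operatorname{Var}_jF$, where $\operatorname{Var}_j$ is the variance in $\xi_j$ alone. Expansion in the product basis shows that this sum lies between $\operatorname{Var}F$ and $d\operatorname{Var}F$. □

The sums $\sum_j|R_{ij}|$ are not bounded uniformly in $p$. The next lemma controls repeated multiplication by $R$ without them.

**Lemma 2.2** *Let $F=(F_1,\dots,F_p)$ be built from $b$, and from constant vectors with bounded entries, by a bounded number of the following operations:*

1. *linear combination with bounded coefficients;*
2. *coordinatewise multiplication;*
3. $(F_i)\mapsto(\partial_iF_i)$;
4. $F\mapsto R(F-EF)$.

*Then $\|F_i\|_2\le C$ and $\|(R(F-EF))_i\|_2\le C\sqrt{h_i}$ for all $i$.*

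**Proof:** Call $F$ *$d$-tame* if $\max_i\|F_i\|_2\le C$ and, for every $k\ge0$,

$$E\Big|\sum_i\nabla^{k+1}F_i[T_i,\cdot\,]\Big|^2\le C\sum_iE|T_i|^2 \tag{9}$$

for all $k$-tensors $T_i$ whose entries are polynomials in $W$ of degree at most $d$. The bracket contracts $k$ indices and leaves one free.

Take $k=0$ and $T_j=R_{ij}$. Lemma 2.1 and (3) show that a $0$-tame vector satisfies $\operatorname{Var}(RF)_i\le Ch_i$. It remains to prove tameness.

Constant vectors with bounded entries are $d$-tame for every $d$. So is $b$, since $\nabla b_i=v_i$ and $\|V\|\le1$. Operation 1 preserves $d$-tameness. For operation 3, use $T_i\otimes v_i$ in (9), and bound $\|\partial_iF_i\|_2$ by Lemma 2.1. For operation 4, use the tensors $\sum_iR_{ij}T_i$, whose squared norms sum to at most $\sum_i|T_i|^2$, together with the variance bound just proved.

For a product $F_i\tilde F_i$, Leibniz's rule gives a bounded number of terms. In each, the free index falls on one factor, say $F_i$. The term then has the form in (9), with $T_i$ replaced by its contraction $\tilde T_i$ with some $\nabla^j\tilde F_i$, $j\ge0$. The Cauchy–Schwarz inequality and Lemma 2.1, applied entry by entry, give

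$$E|\tilde T_i|^2\le E\big(|T_i|^2|\nabla^j\tilde F_i|^2\big)\le C\,E|T_i|^2\,E|\nabla^j\tilde F_i|^2\le C\,E|T_i|^2 .$$

Thus the product of two $(d+d_0)$-tame vectors of degree at most $d_0$ is $d$-tame. The number of operations is bounded, so a bounded initial value of $d$ suffices. □

### 2.3 An Inequality for Higher Information Integrals

We next show that, outside a rare event, the other coefficients smooth the law of $X$ in the direction $a_i$. Splitting off a smooth component of $\pi$ is a known device; see Bally and Caramellino (2016). We also use the matrix Khintchine inequality of Lust-Piquard (1986): for symmetric matrices $B_j$ and independent random signs $\epsilon_j$,

$$E\operatorname{tr}\Big(\sum\epsilon_jB_j\Big)^{2k}\le C_k\operatorname{tr}\Big(\sum B_j^2\Big)^k .$$

**Lemma 2.3** *Fix an integer $\ell\ge1$. There are numbers $\sigma_i\in[\sqrt{h_i},1]$ and, on an enlarged probability space, events $\mathcal E_i$ with the following properties.*

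*(i) The event $\mathcal E_i$ and $(\beta_j)_{j\ne i}$ are jointly independent of $(\beta_i,Z)$, and $P(\mathcal E_i^c)\le\sigma_i^{2\ell}$.*

*(ii) If $\sigma_i\le1/2$, the density $g$ of $X-a_i\beta_i$ given $\mathcal E_i$ satisfies*

$$\int|\partial_i^kg/g|^s\,g\le C\sigma_i^{ks}\qquad\text{for positive integers } k,s \text{ with } ks\le2\ell .$$

*(iii) For each integer $k\ge1$, $\ \sum_i\sigma_i^{2k}\le C_k\sum_ih_i^k$.*

*The constants may also depend on $\ell$.*

**Proof:** (a) *Construction.* Place an affine copy of the density proportional to $\exp(-1/(1-t^2))1_{|t|<1}$ inside $I_0$, and call it $\varphi$. Every ratio $\varphi^{(k)}/\varphi$ has all moments under $\varphi$. By (2), there are i.i.d. pairs $(J_j,\beta_j)$ such that $J_j$ is Bernoulli with mean $\alpha>0$ and $\beta_j$ has density $\varphi$ given $J_j=1$. Put

$$C_i=I+\sum_{j\ne i}J_ja_ja_j^T,\qquad \gamma_i=a_i^TC_i^{-1}a_i,$$

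$$\mathcal E_i=\{\gamma_i\le1\},\qquad \sigma_i^{2\ell}=E\min(\gamma_i,1)^\ell .$$

Since $C_i\preceq I+AA^T$, we have $\gamma_i\ge h_i$. Statement (i) is immediate.

(b) *Smoothness.* Condition on $(J_j)_{j\ne i}$ and on those $\beta_j$, $j\ne i$, with $J_j=0$. Then $Z$ and the remaining $\beta_j$, $j\ne i$, have a product density $\psi=\prod\psi_j$, each factor being $\varphi$ or standard normal. Translate $Z$ by $C_i^{-1}a_i$, and each remaining $\beta_j$ by $a_j^TC_i^{-1}a_i$. This translates $X-a_i\beta_i$ by $a_i$, and the whole translation vector $w$ has $|w|^2=\gamma_i$.

Let $\Psi_k=\partial_w^k\psi/\psi$. Let $\Psi_{k,j}$ be the same ratio with all but the first $j$ coordinates of $w$ set to zero. The differences

$$\Psi_{k,j}-\Psi_{k,j-1}=\sum_{l=1}^k\binom klw_j^l\,\frac{\psi_j^{(l)}}{\psi_j}\,\Psi_{k-l,j-1}$$

are martingale differences. Burkholder's inequality and induction on $k$ bound the conditional $L^s$ norm of $\Psi_k$ by $C|w|^k$.

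Integration by parts shows that $\partial_i^kg/g$ is the conditional mean of $\Psi_k$ given $X-a_i\beta_i$ and $\mathcal E_i$. If $\sigma_i\le1/2$, then $P(\mathcal E_i)\ge1/2$ and $E(\gamma_i^{ks/2}|\mathcal E_i)\le2\sigma_i^{ks}$. Jensen's inequality gives (ii).

(c) *Summation.* Define $\tilde\gamma_i$ like $\gamma_i$, using Bernoulli variables $\tilde J_j$ of mean $\tilde\alpha=\alpha/\ell$. The union of $\ell$ independent selections of rate $\tilde\alpha$ can be coupled inside one of rate $\alpha$, and $\gamma_i$ decreases as the selection grows. Hence $\sigma_i^{2\ell}\le(E\min(\tilde\gamma_i,1))^\ell$, and so $\sigma_i^{2k}\le E\min(\tilde\gamma_i,1)^k$.

Let $K=I-VV^T+\sum\tilde J_jv_jv_j^T$. When $\tilde J_i=1$, we have $v_i^TK^{-1}v_i=\tilde\gamma_i/(1+\tilde\gamma_i)$. Since $\tilde\gamma_i$ is independent of $\tilde J_i$,

$$\sum_i\sigma_i^{2k}\le\frac{2^k}{\tilde\alpha}\,E\sum_i\tilde J_i\,(v_i^TK^{-1}v_i)^k .$$

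Let $\Pi$ be the spectral projection of $K$ for $[0,\tilde\alpha/2)$, and let $t_i=v_i^T\Pi K^{-1}v_i$. Then $v_i^TK^{-1}v_i\le2h_i/\tilde\alpha+t_i$. Moreover $0\le\tilde J_it_i\le1$ and $\sum\tilde J_it_i\le\operatorname{rank}\Pi$. Thus

$$\sum_i\sigma_i^{2k}\le C\sum_ih_i^k+C\,E\operatorname{rank}\Pi .$$

Now $K\succeq\tilde\alpha I+K_0$, where $K_0=\sum(\tilde J_j-\tilde\alpha)v_jv_j^T$. So $K_0$ has at least $\operatorname{rank}\Pi$ eigenvalues below $-\tilde\alpha/2$. Symmetrization and the Khintchine inequality give

$$E\operatorname{rank}\Pi\le C\,E\operatorname{tr}K_0^{2k}\le C\operatorname{tr}\Big(\sum_jh_jv_jv_j^T\Big)^k\le C\sum_jh_j^{k+1}.$$

For the last step, note that the weights $(e\cdot v_j)^2$ sum to at most one for a unit vector $e$. Therefore $(\sum h_j(e\cdot v_j)^2)^k\le\sum h_j^k(e\cdot v_j)^2$, and we sum over an eigenbasis. □

### 2.4 A Contraction Inequality

Fix $N\ge3$. For a polynomial $y$ in $X$, define

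$$\Phi_i(y)=\sum_{k=2}^N\frac{\kappa_{k+1}}{k!}\,(y-\partial_i)^k1, \tag{10}$$

where $y-\partial_i$ is the operator $F\mapsto yF-\partial_iF$. The next lemma turns an approximation of $E(a_i^TZ|X)$ into a better approximation of $q_i$.

**Lemma 2.4** *Take $\ell$ in Lemma 2.3 sufficiently large in terms of $N$. Let $y$ have bounded degree and satisfy $\|y\|_2\le C\sqrt{h_i}$. Then, for every $\eta\in(0,1]$,*

$$\|q_i-\Phi_i(y)\|_2\le\eta\,\|E(a_i^TZ|X)-y\|_2+C\sqrt\Lambda\,\big(\sigma_i^{N/3}+\eta^{-N}\sigma_i^N\big).$$

**Proof:** Write $\sigma,\partial,\mathcal E,\Phi$ for $\sigma_i,\partial_i,\mathcal E_i,\Phi_i(y)$. By Lemma 2.1,

$$\|\partial^jy\|_s\le C\sigma^{j+1},\qquad\|\Phi\|_4\le C. \tag{11}$$

By (8), $\|q_i\|_2\le\sqrt\Lambda$, so we may assume $\sigma\le1/2$.

Let $f=Eg(\cdot-a_i\beta_i)$ be the density of $X$ given $\mathcal E$. It is smooth and positive because of the noise $Z$. Write $\|\cdot\|_{s,f}$ for the norm in $L^s(f)$, and put $D_k=(-\partial)^kf/f$. Then

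$$D_1=E(a_i^TZ|X,\mathcal E),\qquad D_{k+1}=(D_1-\partial)D_k,\qquad\|D_k\|_{s,f}\le C\sigma^k. \tag{12}$$

The last bound holds for $ks\le2\ell$, by Lemma 2.3(ii) and Jensen's inequality. Since $P(\mathcal E)\ge1/2$, (11) also holds under $f$.

(a) *Cumulant expansion.* We use the expansion familiar from Stein's method (Barbour (1986)). By the recursion between moments and cumulants, the functional

$$\phi\mapsto E\beta_i\phi(\beta_i)-\sum_{k=1}^N\frac{\kappa_{k+1}}{k!}E\phi^{(k)}(\beta_i)$$

vanishes on polynomials of degree at most $N$. Apply it to the $L^1(\mathbb R^n)$-valued function $\phi(t)=g(\cdot-ta_i)$. For every $t$, the derivative $\phi^{(N+1)}(t)$ has norm $\int|\partial^{N+1}g|\le C\sigma^{N+1}$. Taylor's formula therefore shows that

$$E(\beta_i|X,\mathcal E)-\sum_{k=1}^N\frac{\kappa_{k+1}}{k!}D_k$$

has $L^1(f)$ norm at most $C\sigma^{N+1}$. Its $L^4(f)$ norm is bounded. Put $\tilde q=E(U_i|X,\mathcal E)=E(\beta_i|X,\mathcal E)-D_1$. Since $\kappa_2=1$ and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,

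$$\Big\|\tilde q-\sum_{k=2}^N\frac{\kappa_{k+1}}{k!}D_k\Big\|_{2,f}\le C\sigma^{N/3}. \tag{13}$$

(b) *Replacing $D_1$ by $y$.* Set

$$\bar\partial=\partial/\sigma,\qquad \bar D_k=D_k/\sigma^k,\qquad \bar Y_k=\sigma^{-k}(y-\partial)^k1,\qquad\Delta_k=\bar D_k-\bar Y_k .$$

Consider fixed polynomial expressions in the $\bar D_j$ and the $\bar\partial^j\bar Y_1$. By (12), this class is closed under $\bar\partial$. By (11) and (12), each such expression has bounded $L^2(f)$ norm once $\ell$ is large enough. Only finitely many, determined by $N$, will be used.

Let $F,\tilde F$ be such expressions, and let $l=N^2$. Hölder's inequality gives

$$\|F\tilde F\|_{2,f}\le\|F\|_{2,f}^{1-1/l}\,\|F\tilde F^l\|_{2,f}^{1/l}\le C\|F\|_{2,f}^{1-1/l}.$$

In $L^2(\mathbb R^n)$, Plancherel's theorem and Hölder's inequality give $\|\bar\partial u\|\le\|u\|^{1-1/l}\|\bar\partial^lu\|^{1/l}$. Take $u=F\sqrt f$, for which $\bar\partial^ju=\sqrt f\,(\bar\partial-\bar D_1/2)^jF$. Together with the preceding display, this yields

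$$\|\bar\partial F\|_{2,f}\le C\|F\|_{2,f}^{1-1/l}.$$

Now $\Delta_{k+1}=(\bar D_1-\bar\partial)\Delta_k+\Delta_1\bar Y_k$, and $(1-1/l)^N\ge1-1/N$. Induction gives $\|\Delta_k\|_{2,f}\le C\|\Delta_1\|_{2,f}^{1-1/N}$ for $k\le N$.

Put $e=\|D_1-y\|_{2,f}$. For $k\ge2$ we have $\sigma^k\|\Delta_k\|_{2,f}\le C\sigma e^{1-1/N}$. By (13) and Young's inequality,

$$\|\tilde q-\Phi\|_{2,f}\le C\sigma e^{1-1/N}+C\sigma^{N/3}\le\frac\eta2\,e+C\big(\eta^{-N}\sigma^N+\sigma^{N/3}\big). \tag{14}$$

(c) *Removing the conditioning.* Let $\omega=P(\mathcal E|X)$ and $\epsilon=P(\mathcal E^c)$. Split the conditional expectations according to $\mathcal E$:

$$q_i-\Phi=\omega(\tilde q-\Phi)+E\big((U_i-\Phi)1_{\mathcal E^c}|X\big),$$

$$E(a_i^TZ|X)-y=\omega(D_1-y)+E\big((\beta_i-U_i-y)1_{\mathcal E^c}|X\big).$$

By (8) and (11), the last term in each line has $L^2$ norm at most $C\sqrt\Lambda\,\epsilon^{1/4}$. The first line gives

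$$\|q_i-\Phi\|_2\le\|\tilde q-\Phi\|_{2,f}+C\sqrt\Lambda\,\epsilon^{1/4}.$$

To use the second line, write

$$P(\mathcal E)e^2=E\,\omega^2(D_1-y)^2+E\,1_{\mathcal E}(1-\omega)(D_1-y)^2 .$$

The last term is at most $C\sqrt\epsilon$, because $E(1-\omega)^2\le\epsilon$ and $\|D_1-y\|_{4,f}\le C$. Hence

$$e\le2\|E(a_i^TZ|X)-y\|_2+C\sqrt\Lambda\,\epsilon^{1/4}.$$

If $\ell\ge2N$, then $\epsilon^{1/4}\le\sigma^N$. Combining these bounds with (14) proves the lemma. □

## 3 Main Result

Fix an integer $m\ge1$, and take $N=3m+12$ in (10). Define vectors of polynomials by $P^{(0)}=0$ and

$$y^{(j)}=b-RP^{(j)},\qquad P^{(j+1)}_i=\Phi_i(y^{(j)}_i)-E\Phi_i(y^{(j)}_i). \tag{15}$$

Then $P^{(m)}$ is a polynomial in the ridge estimate $b$, of degree at most $N^m$. Its coefficients depend only on $R$ and on finitely many moments of $\pi$.

**Theorem 3.1** *For every $m\ge1$ there is an even integer $M=M(m)$ with the following property. If $\pi$ satisfies (2) and has a finite moment of order $M$, then for all $n$, $p$ and $A$,*

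$$r(\pi,\delta_{P^{(m)}})-r(\pi)\ \le\ E|q-P^{(m)}|^2\ \le\ C\Lambda\,h^{m/2}\,Q. \tag{16}$$

*Here $\Lambda$ satisfies (7), and $C$ depends only on $m$, $c_0$, $I_0$ and the first $M$ moments of $\pi$.*

**Proof:** The first inequality follows from (5) and $S\preceq I$.

(a) *The recursion.* By Lemma 2.2, $\|y_i^{(j)}\|_2\le C\sqrt{h_i}$ for $j\le m$, so Lemma 2.4 applies. By (4),

$$E(A^TZ|X)-y^{(j)}=-R(q-P^{(j)}).$$

Since $Eq=0$, the centering in (15) cannot increase the error. Take $\eta=h^{1/4}/4$. Lemma 2.3(iii) and (3) give

$$\sum_i\big(\sigma_i^{2N/3}+\eta^{-2N}\sigma_i^{2N}\big)\le C\big(h^{N/3-4}+h^{N/2-4}\big)Q\le Ch^mQ .$$

Squaring the inequality of Lemma 2.4 and summing over $i$, we obtain

$$E|q-P^{(j+1)}|^2\le\frac{\sqrt h}{8}\,\|q-P^{(j)}\|_R^2+C\Lambda h^mQ,\qquad 0\le j<m. \tag{17}$$

(b) *The first iterate.* Let $H_k$ be the vector with coordinates $H_{k,i}=(b_i-\partial_i)^k1$. These are the Hermite polynomials with variance $h_i$. In particular,

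$$H_{2,i}=b_i^2-h_i,\qquad H_{3,i}=b_i^3-3h_ib_i .$$

With $\bar H_k=H_k-EH_k$, we have $P^{(1)}=\sum_{k=2}^N\kappa_{k+1}\bar H_k/k!$. Since $\nabla H_{k,i}=kH_{k-1,i}v_i$, Lemma 2.1 applied to linear combinations of the $H_{k,i}$ gives

$$\operatorname{Cov}H_k\preceq C\,R\circ E(H_{k-1}H_{k-1}^T). \tag{18}$$

Now $E(bb^T)=R$ and $EH_2=0$. Hence

$$\operatorname{Cov}H_2\preceq CR^{\circ2},\qquad\operatorname{Cov}H_3\preceq CR^{\circ3}. \tag{19}$$

The mean $\mu_i=EH_{3,i}=\kappa_3\sum_jR_{ij}^3$ satisfies $\mu_i^2\le Chh_i^3$ by (3). Thus (18) and (19) give

$$\|\bar H_4\|_R^2\le C\sum_{i,j}R_{ij}^5+C\sum_{i,j}R_{ij}^2\mu_i^2\le ChQ .$$

For $5\le k\le N$, use (18) and $EH_{k-1,i}^2\le Ch_i^{k-1}$ to get

$$\|\bar H_k\|_R^2\le C\sum_{i,j}R_{ij}^2\,EH_{k-1,i}^2\le C\sum_ih_i^k\le ChQ .$$

Put $P^\star=\frac{\kappa_3}{2}\bar H_2+\frac{\kappa_4}{6}\bar H_3$. We have shown that

$$\|P^\star\|_R^2\le CQ,\qquad\|P^{(1)}-P^\star\|_R^2\le ChQ. \tag{20}$$

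(c) *Conclusion.* By (20), and (17) with $j=0$,

$$\|q\|_R^2\le2\|P^{(1)}\|_R^2+2E|q-P^{(1)}|^2\le\tfrac14\|q\|_R^2+C\Lambda Q .$$

Since $\|q\|_R$ is finite, $\|q\|_R^2\le C\Lambda Q$. Induction in (17), with $R\preceq I$, now gives $E|q-P^{(j)}|^2\le C\Lambda h^{j/2}Q$ for $1\le j\le m$. □

**Remark 3.1** Let Γ be any class of priors that share their first $M(m)$ moments, satisfy (2) with common $c_0$ and $I_0$, and have $\mathcal I(\pi)\le\Lambda_0$. The rule in (16) and the constant $C$ are then the same throughout Γ. Since $r(\pi)\le r_\Gamma$ and $r_L=\operatorname{tr}R$, (3) gives, for every design,

$$\sup_\Gamma r(\pi,\delta_{P^{(m)}})\le r_\Gamma+C\Lambda_0\,h^{1+m/2}\,r_L .$$

Under these regularity conditions, finitely many moments are all the prior information needed for any given order of accuracy in $h$.

**Remark 3.2** For fixed $m$, all polynomials in (15) have bounded degree. The rule can therefore be computed in a number of arithmetic operations polynomial in $n$ and $p$. We have not tried to optimize the degree, the number $M$, or the powers of $h$.

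The first iterate gives the leading term.

**Theorem 3.2** *Let $\pi$ satisfy (2) and have a finite moment of order $M(1)$. For $0\preceq B\preceq R$, put*

$$\mathcal T(B)=\frac{\kappa_3^2}{2}\sum_{i,j}B_{ij}R_{ij}^2+\frac{\kappa_4^2}{6}\sum_{i,j}B_{ij}R_{ij}^3 .$$

*Then, for every design,*

$$\|q\|_B^2\ge c\,\mathcal T(B),\qquad\big|\,\|q\|_B^2-\mathcal T(B)\big|\le C\Lambda h^{1/4}Q. \tag{21}$$

*For $B=S$, $\|q\|_B^2$ is the excess risk of the best linear rule. For $B=R$, it is $\mathcal I(W)-n$.*

**Proof:** By (4), $EU_ib_j=0$. Since $Z$ has no cumulants of order above two, multilinearity of cumulants gives

$$EU_iH_{k,j}=\kappa_{k+1}R_{ij}^k,\qquad k=2,3 .$$

Hence $\langle q,\bar H_k\rangle_B=\kappa_{k+1}\operatorname{tr}(BR^{\circ k})$ for $k=2,3$. By (19), $\|\bar H_k\|_B^2\le C\operatorname{tr}(BR^{\circ k})$. The Cauchy–Schwarz inequality gives the lower bound.

Also $\langle q,P^\star\rangle_B=\mathcal T(B)$, so

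$$\big|\,\|q\|_B^2-\mathcal T(B)\big|\le\|q\|_R\,\|q-P^\star\|_R .$$

We have seen that $\|q\|_R^2\le C\Lambda Q$. By (20), and (16) with $m=1$, $\|q-P^\star\|_R^2\le C\Lambda h^{1/2}Q$. □

**Remark 3.3** We always have $S\succeq R/(1+\|A\|^2)$. So if $\kappa_4\ne0$ and $\|A\|$ is bounded, the excess risk of the linear rule is of exact order $Q$, whether or not $h$ is small.

We return to scale mixtures. Let Γ consist of the priors

$$\beta_i|\tau_i\sim\mathcal N(0,\tau_i)\ \text{ independently},\qquad\tau_i\ \text{i.i.d.}\sim G,\qquad G\in\mathcal G .$$

By rescaling $A$, we normalize $\sup_{\mathcal G}E\tau=1$. Members of Γ may have variance below one. Here $Q=\sum R_{ij}^4$, and we put $T=\sum S_{ij}R_{ij}^3$, so that $0\le T\le Q$.

**Theorem 3.3** *Let $\mathcal G$ be weakly closed, with $\sup_{\mathcal G}E\tau=1$ and $\sup_{\mathcal G}E\tau^{M(1)/2}<\infty$. Let*

$$v=\min\{\operatorname{Var}\tau:\ G\in\mathcal G,\ E\tau=1\},$$

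*and let $\pi^\star$ be the prior induced by a minimizer. Consider a sequence of designs with $h\to0$, and assume that $\mathcal I(\pi^\star)<\infty$ or that $\max_i|a_i|$ stays bounded. Then*

$$r_L-r_\Gamma=\tfrac32v^2\,T+o(Q),$$

*and the cubic rule*

$$\delta^\star=A\Big(b+\frac v2(I-R)H_3\Big),\qquad H_{3,i}=b_i^3-3h_ib_i,$$

*satisfies $\sup_\Gamma r(\pi,\delta^\star)=r_\Gamma+o(Q)$. If $\|A\|$ stays bounded, then*

$$\rho=1+\Big(\frac32v^2+o(1)\Big)\frac{\sum_{i,j}S_{ij}R_{ij}^3}{\operatorname{tr}R}. \tag{22}$$

**Proof:** The family $\mathcal G$ is weakly compact, and the mean and variance are continuous on it. Thus $v$ is well defined. The risk of a linear rule depends on $G$ only through $E\tau$, and is nondecreasing in it. Therefore $r_L=\operatorname{tr}R$.

(a) *Lower bound on $r_\Gamma$.* For a scale mixture, $\kappa_3=0$ and $\kappa_4=3\operatorname{Var}\tau$. By Theorem 3.2 and (7),

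$$r_\Gamma\ge r(\pi^\star)=r_L-\tfrac32v^2T+o(Q).$$

(b) *Risk of $\delta^\star$.* Fix $G\in\mathcal G$, and put $s=1-E\tau\in[0,1]$ and $d_i=(R^2)_{ii}\le h$. In this part, constants depend only on $\mathcal G$. From (4),

$$\Sigma:=\operatorname{Cov}b=R-sR^2,\qquad EU_ib_j=-sR_{ij},\qquad\|U\|_S^2=r_L-s\operatorname{tr}S .$$

It follows that $EU_iH_{3,j}=\kappa_4R_{ij}^3+3s^2R_{ij}d_j$. Since $SR\succeq0$, we get $\langle U,H_3\rangle_S\ge\kappa_4T$.

Write $H_{3,i}=\tilde H_i-3sd_ib_i$, where $\tilde H_i=b_i^3-3\Sigma_{ii}b_i$. Expanding sixth moments in cumulants gives

$$E\tilde H\tilde H^T=6\Sigma^{\circ3}+9\kappa_4\,\Sigma\circ(R^{\circ2})^2+\kappa_6(R^{\circ3})^2\preceq(6+Ch)R^{\circ3}.$$

Here we used $\Sigma\preceq R$, and the bounds $\|R^{\circ2}\|\le h$ and $\|R^{\circ3}\|\le h^2$, which follow from (3) by taking row sums. Since $\Sigma\preceq I$,

$$\|(d_ib_i)_i\|_S^2=d^T(S\circ\Sigma)d\le h^2\operatorname{tr}S .$$

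The inequality $(x+y)^2\le(1+h)x^2+(1+1/h)y^2$ now gives

$$\|H_3\|_S^2\le(6+Ch)T+18\,sh\operatorname{tr}S .$$

Since $r(\pi,\delta^\star)=\|U-\frac v2H_3\|_S^2$, we conclude that

$$r_L-r(\pi,\delta^\star)\ge s(1-Ch)\operatorname{tr}S+\Big(3v\operatorname{Var}\tau-\frac32v^2-Ch\Big)T. \tag{23}$$

If $s\le h$, compactness gives $\operatorname{Var}\tau\ge v-o(1)$, uniformly in $G$. If $s>h$, then $T\le h^2\operatorname{tr}S$ shows that the first term in (23) is at least $T/(2h)$ for small $h$. In both cases, the right side of (23) is at least $(\frac32v^2-o(1))T$. Together with (a), this proves the first two claims.

For (22), note that $Q\le(1+\|A\|^2)T$ and $Q\le h^2\operatorname{tr}R$. □

**Remark 3.4** To this order, the least favorable hyperprior has the largest mean and, subject to that, the smallest variance.

## 4 Examples

**Example 4.1** Table 1 lists the constant in (22) for several families, after $\tau$ is divided by its largest mean. The first three are the Poisson, inverse gamma and uniform families of Vidakovic and DasGupta (1991), now applied to each coefficient separately. Each family includes the point mass at zero as its limiting member.

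| Family $\mathcal G$ | $v$ | $\frac32v^2$ |
|---|---|---|
| Poisson, mean at most $\lambda_0$ | $1/\lambda_0$ | $3/(2\lambda_0^2)$ |
| Inverse gamma with bounded scale ($t_\nu$ priors, $\nu>M(1)$) | $2/(\nu-4)$ | $6/(\nu-4)^2$ |
| Uniform on $[0,t]$, $t\le t_0$ | $1/3$ | $1/6$ |
| Exponential with bounded mean (double-exponential priors) | $1$ | $3/2$ |

Table 1.

**Example 4.2** Let $AA^T=\lambda I$ for a fixed $\lambda>0$, let the columns have equal length, and let $n/p\to0$. Then $R=u\Pi$, where $u=\lambda/(1+\lambda)$ and $\Pi$ is a projection with diagonal entries $n/p$. For a family as in Theorem 3.3 with $v>0$,

$$\rho-1\sim\frac32v^2\,u^3(1-u)\,\frac1n\sum_{i,j}\Pi_{ij}^4 .$$

The factor $u^3(1-u)$ is largest at $\lambda=3$.

If $A$ consists of $p/n$ copies of an orthogonal basis, then $\frac1n\sum\Pi_{ij}^4=(n/p)^2$. If instead all off-diagonal entries of $\Pi$ have the same modulus, then

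$$\frac1n\sum_{i,j}\Pi_{ij}^4=\Big(\frac np\Big)^3+\frac{n(p-n)^2}{p^3(p-1)} .$$

Thus the singular values and the leverages do not determine even the order of $\rho-1$.

**Example 4.3** Take the replicated design of Example 4.2, with $p/n$ even, and a prior as in Theorem 3.2 with $\kappa_3\kappa_4\ne0$. The relative excess risk of the linear rule is asymptotic to $\frac12\kappa_3^2u^2(1-u)\,n/p$.

Now reverse the sign of half of the copies. Then $\sum\Pi_{ij}^3=0$, and the relative excess risk is asymptotic to $\frac16\kappa_4^2u^3(1-u)(n/p)^2$. The same cancellation of skewness occurs for scalar weighted sums in Klartag and Sodin (2012).

## 5 Generalization

Suppose that the loss is $(\delta-\beta)^T\Omega(\delta-\beta)$, with $\Omega\succeq0$. Then (5) holds for the rule $b+(I-R)F$, with $S$ replaced by $(I-R)\Omega(I-R)$. Theorem 3.1 therefore holds unchanged whenever $\Omega\preceq(I+A^TA)^2$. This includes estimation of $\beta$ under squared error loss.

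We can also treat logarithmic loss, and allow the noise to vanish. Let $V$ be any $n\times p$ matrix with $VV^T\preceq I$, and put

$$W=V\beta+(I-VV^T)^{1/2}Z,\qquad R=V^TV,$$

with $h$ and $Q$ defined from $R$ as before. This covers the standardized observation in (1). When $VV^T=I$, it covers every orthogonal projection of $\beta$. Let $D(W)$ be the relative entropy of $W$ from $\mathcal{MVN}_n(0,I)$. It is the excess logarithmic risk incurred by using the normal prior in place of $\pi$.

**Theorem 5.1** *Let $\pi$ satisfy (2), have a finite moment of order $M(1)$, and have $D(\beta_1)<\infty$. Then, for all $n$, $p$ and $V$ with $VV^T\preceq I$,*

$$\Big|D(W)-\frac{\kappa_3^2}{12}\sum_{i,j}R_{ij}^3-\frac{\kappa_4^2}{48}\sum_{i,j}R_{ij}^4\Big|\le C\big(1+D(\beta_1)\big)h^{1/4}Q. \tag{24}$$

*If $\kappa_4\ne0$, then also $cQ\le D(W)\le C(1+D(\beta_1))\,Q$, whatever the value of $h$.*

**Proof:** For $0<u<1$, let $W_u=\sqrt u\,W+\sqrt{1-u}\,\tilde Z$, where $\tilde Z$ is an independent standard normal vector. De Bruijn's identity (Barron (1986); see Bubeck and Ganguly (2018) for the vector form) states that

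$$D(W)=\int_0^1\big(\mathcal I(W_u)-n\big)\frac{du}{2u}.$$

The vector $W_u$ is distributed as the standardized observation for the design $A_u=\sqrt u\,(I-uVV^T)^{-1/2}V$. For this design, $R$ is replaced by $uR$, and $\|A_u\|^2\le u/(1-u)$. Since $L$ is nondecreasing, its value of $\Lambda$ is at most $1+L(u/(1-u))$. By (6) and (21),

$$\Big|\mathcal I(W_u)-n-\frac{\kappa_3^2u^3}{2}\sum R_{ij}^3-\frac{\kappa_4^2u^4}{6}\sum R_{ij}^4\Big|\le C\Big(1+L\Big(\frac u{1-u}\Big)\Big)u^3h^{1/4}Q .$$

For $n=p=1$ and $V=1$, de Bruijn's identity and (6) give

$$\int_0^1L\Big(\frac u{1-u}\Big)du=2D(\beta_1).$$

Integration against $du/(2u)$ proves (24), and with it the upper bound. Integrating the first inequality of (21) gives the lower bound. □

**Remark 5.1** For $n=1$ and $V=p^{-1/2}(1,\dots,1)$, the two terms in (24) are $\kappa_3^2/(12p)$ and $\kappa_4^2/(48p^2)$. These are the leading terms found by Bobkov, Chistyakov, and Götze (2013) for $\kappa_3\ne0$ and $\kappa_3=0$, respectively, under much smaller moment requirements.

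**Remark 5.2** For $VV^T=I$ and a law $\pi$ with spectral gap $\lambda_1$, Bubeck and Ganguly (2018, Theorem 3) proved

$$D(V\beta)\le n\min\Big\{\frac2{\lambda_1}\Big(h+p\max_{i\ne j}R_{ij}^2\Big),\,1\Big\}D(\beta_1).$$

Theorem 5.1 assumes (2) and finitely many moments in place of the spectral gap. It gives $D(V\beta)=O(n(\kappa_3^2h+h^2))$, with no off-diagonal term. When $\kappa_4\ne0$, it also settles which projections are asymptotically normal in relative entropy: $D(V\beta)\to0$ if and only if $Q\to0$.

## References

[1] ARTSTEIN, S., BALL, K., BARTHE, F., AND NAOR, A. (2004). On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields* **129** 381–390.

[2] BALLY, V. AND CARAMELLINO, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

[3] BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L., AND ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116** 5451–5460.

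[4] BARBOUR, A.D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* **72** 289–303.

[5] BARRON, A.R. (1986). Entropy and the central limit theorem. *Ann. Probab.* **14** 336–342.

[6] BOBKOV, S.G., CHISTYAKOV, G.P., AND GÖTZE, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* **41** 2479–2512.

[7] BOBKOV, S.G., CHISTYAKOV, G.P., AND GÖTZE, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* **159** 1–59.

[8] BROWN, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[9] BUBECK, S. AND GANGULY, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* **2018** 588–606. arXiv:1509.03258.

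[10] BURKHOLDER, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[11] DENG, C.-S., WANG, L., AND XU, L. (2026). Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

[12] DONOHO, D., LIU, R.C., AND MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[13] ESKENAZIS, A. AND GAVALAKIS, L. (2023). On the entropy and information of Gaussian mixtures. arXiv:2308.15997.

[14] FAN, Z., SHEN, Y., WANG, H., AND WU, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

[15] JOHNSON, O. AND BARRON, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* **129** 391–409.

[16] KLARTAG, B. AND SODIN, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* **56** 403–419.

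[17] LUST-PIQUARD, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris Sér. I* **303** 289–292.

[18] OPPER, M., PAQUET, U., AND WINTHER, O. (2013). Perturbative corrections for approximate inference in Gaussian latent variable models. *J. Mach. Learn. Res.* **14** 2857–2898.

[19] PLEFKA, T. (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* **15** 1971–1978.

[20] REEVES, G. AND PFISTER, H.D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65** 2252–2283.

[21] VIDAKOVIC, B. AND DASGUPTA, A. (1991). Linear versus nonlinear rules for mixture normal priors. *Technical Report* **91-46**, Department of Statistics, Purdue University.
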